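\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}

\title{On increasing all entropies of the log-normal distribution at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berg and Pedersen found densities with the moments of the standard log-normal density $g$ and larger Shannon entropy. We construct one density with these moments which beats $g$ for every strictly concave entropy that is finite at $g$, and another for which all entropies are unchanged. For a prescribed set of integer moments, such examples exist if and only if the set contains no two opposite non-zero orders. When all positive moments are prescribed, we find the exact order, as $p\to0$, of the gain in the R\'enyi entropy $H_p$ under such a simultaneous improvement. We also give a necessary and sufficient condition for both kinds of example to exist when $g$ is replaced by any eventually non-increasing density on $(0,\infty)$ with all positive moments finite.
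\end{abstract}

\section{Introduction and main results}

By a density we mean a probability density on $(0,\infty)$, and by an entropy a functional
$$
H_\Phi[f]:=\int_0^\infty\Phi(f(x))\,dx,
$$
where $\Phi:[0,\infty)\to\R$ is continuous and strictly concave with $\Phi(0)=0$. It is finite at $f$ if $\Phi(f)$ is integrable. The Shannon entropy corresponds to $\Phi(s)=-s\log s$. The R\'enyi entropies
$$
H_p[f]:=\frac1{1-p}\log\int_0^\infty f(x)^p\,dx,\quad p>0,\ p\ne1,
$$
are increasing functions of entropies of this kind.

We write $m_k[f]=\int_0^\infty x^kf(x)\,dx$. A positive measure on $[0,\infty)$ with finite moments of all orders $k\ge0$ is Stieltjes indeterminate if another positive measure on $[0,\infty)$ shares these moments, and determinate otherwise, cf.\ \cite{Sch}. The standard example of indeterminacy is the log-normal density
\begin{equation}\label{eq:g}
g(x)=\frac{\exp(-\log^2(x)/2)}{\sqrt{2\pi}\,x}=M\exp(-\log^2(ex)/2),\quad M=\sqrt{\frac e{2\pi}}.
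\end{equation}
Its moments $m_k[g]=e^{k^2/2}$, $k\in\Z$, are shared by the densities
$$
g_r(x)=g(x)[1+r\sin(2\pi\log x)],\quad |r|\le1,
$$
which go back to Stieltjes \cite{St}.

Novi Inverardi and Tagliani \cite{NT} asserted that $g$ has the largest Shannon entropy among the densities with its moments. Berg and Pedersen \cite{BP} refuted this by showing that a suitable $g_r$ gains about $2.83\cdot10^{-16}$. For the Shannon entropy in general indeterminate problems see \cite{B}. After \cite{BP} one could still hope that $g$ maximizes some other entropy, or that it is determined by its moments and all its entropies together.

To discuss this we put
$$
C_f(s):=\int_0^\infty\min(f(x),s)\,dx,\quad s\ge0,
$$
and write $u\prec f$ for two densities if $C_u\ge C_f$. This is the majorization order, which is treated as an ordering of randomness in \cite{J}. If $C_u=C_f$, then $\{u>s\}$ and $\{f>s\}$ have equal measure for all $s>0$. We then call $u$ a \emph{rearrangement} of $f$, and all entropies of $u$ and $f$ agree. If $u\prec f$ and $C_u\ne C_f$, we call $u$ an \emph{improvement} of $f$. By Lemma~\ref{lem:1} below, an improvement satisfies
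$$
H_\Phi[u]>H_\Phi[f]\quad\text{for every entropy which is finite at }f.
$$

Our first result says exactly when the counterexample of \cite{BP} can be strengthened to all entropies at once.

\begin{thm}\label{thm:1}
Let $\Lambda\subset\Z\setminus\{0\}$, and let $\mathcal C_\Lambda$ be the set of densities $u$ with $m_k[u]=e^{k^2/2}$ for all $k\in\Lambda$.

{\rm(a)} If $\Lambda\cap(-\Lambda)=\emptyset$, then for some $r_0>0$ the set $\mathcal C_\Lambda$ contains distinct, real-analytic, unimodal rearrangements $u_r$, $|r|\le r_0$, of $g=u_0$. For $r\ne0$ the density $(g+u_r)/2\in\mathcal C_\Lambda$ is an improvement of $g$.

{\rm(b)} If $k,-k\in\Lambda$, then $g$ is the unique maximizer in $\mathcal C_\Lambda$ of the entropy $H_{\Phi_k}$, where
$$
\Phi_k'(s)=\begin{cases}\cosh\bigl(k\sqrt{2\log(M/s)}\bigr),&0<s\le M,\\ M/s,&s\ge M.\end{cases}
$$
This entropy is finite at $g$, so $\mathcal C_\Lambda$ contains no improvement of $g$ and no rearrangement other than $g$.
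\end{thm}

With $\Lambda=\{1,2,\ldots\}$, part (a) rules out both hopes mentioned above. Thus the assertion of \cite{NT} cannot be repaired by changing the entropy, and by \cite{BP} it cannot be repaired by prescribing the negative moments. It becomes true if we do both, and the single extra moment $m_{-1}$ is enough. In particular, no $g_r$ is an improvement of $g$.

For a density $f$ with finite moments of all orders $k\ge0$ we define
$$
K_f:=\{u\prec f:\ m_k[u]=m_k[f]\text{ for }k=1,2,\ldots\}.
$$
The next result limits the size of a simultaneous gain.

\begin{thm}\label{thm:2}
For each improvement $u\in K_g$ of $g$ there is a constant $0<c(u)<7$ such that
\begin{equation}\label{eq:size}
H_p[u]-H_p[g]\le c(u)\,p^{3/2}e^{-1/(2p)},\quad 0<p<1,
\end{equation}
and the quotient of the two sides tends to $1$ as $p\to0$. In contrast, there is a density $u$ with the moments of $g$ for which $(H_p[u]-H_p[g])/p$ has a positive limit as $p\to0$.
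\end{thm}

Which other densities can be improved without changing their moments? Indeterminacy of $f$ is necessary, but it is not sufficient. Let $f^*$ be the non-increasing rearrangement of $f$ on $(0,\infty)$, and put
\begin{equation}\label{eq:w}
w(x):=\int_0^x(f^*(y)-f(y))\,dy.
\end{equation}
Then $0\le w\le1$, and $w$ has finite moments, see Lemma~\ref{lem:1}. The answer is decided by the moment problem of $w$.

\begin{thm}\label{thm:3}
Let $f$ be a density with finite moments of all orders $k\ge0$, non-increasing on some interval $[R,\infty)$. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] $w(x)\,dx$ is Stieltjes indeterminate.
\item[\rm(ii)] $K_f$ contains an improvement of $f$.
\item[\rm(iii)] $K_f$ contains a rearrangement of $f$ different from $f$.
\end{enumerate}
If these conditions fail, then $K_f=\{f\}$. If they hold, then the rearrangements of $f$ in $K_f$ form a dense $G_\delta$ subset of $K_f$ in the weak topology of $L^1$.
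\end{thm}

\begin{cor}\label{cor}
{\rm(a)} Let $f$ be as in Theorem~\ref{thm:3}, with $R>0$. Assume that
$$
\int_R^\infty\frac{-\log f(x)}{x^{3/2}}\,dx<\infty,
$$
and that $f(x)=O(|x-x_0|^a)$ as $x\to x_0$ for some $x_0\ge0$ and $a>0$. Then {\rm(i)--(iii)} hold.

{\rm(b)} Let $\kappa>0$, and let $f$ be a positive continuous density, proportional to $g$ near $\infty$ and to $\exp(-\kappa(\log\log(1/x))^2)$ near $0$. Then $f$ is Stieltjes indeterminate, but {\rm(i)--(iii)} hold if and only if $\kappa>2$.
\end{cor}

Part (a) covers the log-normal densities with arbitrary parameters. It also covers the densities proportional to $x^a\exp(-x^b)$ with $a>0$ and $0<b<1/2$.

The recovery of $f^*$ from the integrals $\int f^n$ alone is studied in \cite{RAD}. The last assertion of Theorem~\ref{thm:3} is a counterpart, under infinitely many moment constraints, of Ryff's theorem \cite{Ry} that the rearrangements of $f\in L^1(0,1)$ are the extreme points of the set of functions majorized by $f$. For its proof we borrow the Baire category method from the theory of differential inclusions, cf.\ \cite{Ce}.

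We need two lemmas. The first collects elementary facts, of which (a) is classical.

\begin{lemma}\label{lem:1}
Let $f$ be a density with finite moments of all orders $k\ge0$, let $u\prec f$, and put $S=C_u-C_f$.

{\rm(a)} If $H_\Phi$ is finite at $f$ and $\nu$ is the measure $-\Phi''$ on $(0,\infty)$, then
$$
H_\Phi[u]-H_\Phi[f]=\int S\,d\nu\in[0,\infty].
$$
This vanishes only if $S=0$.

{\rm(b)} The function $w_u(x)=\int_0^x(f^*-u)$ satisfies $w_u(x)\ge S(f^*(x))\ge0$. If $u\in K_f$, then
$$
\int_0^\infty kx^{k-1}w_u(x)\,dx=m_k[f]-m_k[f^*],\quad k\ge1.
$$

{\rm(c)} If $f$ is non-increasing on $[R,\infty)$ and $\gamma(s):=\int_0^R(s-f(y))_+\,dy$, then
\begin{equation}\label{eq:gamma}
\gamma(f(x+R+1))\le w(x)\le\gamma(f(x)),\quad x\ge R.
\end{equation}
\end{lemma}

The second is a version of the known principle that an indeterminate moment sequence tolerates small perturbations, cf.\ \cite{BCI}, \cite{Dy}.

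\begin{lemma}\label{lem:2}
Assume that $0\le w\le1$ and that $w(x)\,dx$ is Stieltjes indeterminate. Put $v(x)=\int_x^\infty w(y)(1+y)^{-3}\,dy$. There are numbers $d_k>0$, $k\ge1$, with the following two properties. For every $\varepsilon>0$,
\begin{equation}\label{eq:growth}
\sum_{k=1}^\infty d_kr^k=O(e^{\varepsilon\sqrt r}),\quad r\to\infty.
\end{equation}
For every real sequence $b=(b_k)_{k\ge1}$ with $\sum d_k|b_k|\le1$ there is a function $v_b:(0,\infty)\to[0,1]$ such that $m_0[v_b]=m_0[v]$ and $m_k[v_b]=m_k[v]+b_k$ for $k\ge1$.
\end{lemma}

\section{Proofs}

We begin by deducing Corollary~\ref{cor} from Theorem~\ref{thm:3} and Lemma~\ref{lem:1}. We use Krein's criterion in the following form, cf.\ \cite{P}, \cite{L}: a weight $h\ge0$ on $(0,\infty)$ with finite moments is Stieltjes indeterminate if $\int_X^\infty-x^{-3/2}\log h(x)\,dx<\infty$ for some $X>0$.

In case (a) we may take $R>x_0+1$. For small $s$ we have $f\le s/2$ on a subinterval of $(0,R)$ of length $cs^{1/a}$ with $c>0$ fixed. Hence $\gamma(s)\ge cs^{1+1/a}/2$, and by \eqref{eq:gamma} Krein's criterion applies to $w$.

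In case (b) the criterion applies to $f$. For small $s$ the set $\{f<s\}\cap(0,R)$ is an interval $(0,a(s))$, where
$$
\log\log(1/a(s))=\sqrt{\log(1/s)/\kappa}+O(1),\qquad \tfrac s2\,a(s/2)\le\gamma(s)\le s\,a(s).
$$
Both $s=f(x)$ and $s=f(x+R+1)/2$ satisfy $\sqrt{\log(1/s)}=(\log x)/\sqrt2+O(1)$ as $x\to\infty$. By \eqref{eq:gamma}, $-\log w(x)$ therefore lies between two positive multiples of $x^{1/\sqrt{2\kappa}}$ for large $x$. If $\kappa>2$, Krein's criterion applies to $w$. If $\kappa\le2$, then $m_k[w]\le C^{k+1}(2k+1)!$ for some $C$. Thus $\sum_{k\ge1} m_k[w]^{-1/(2k)}=\infty$, and $w$ is determinate by Carleman's criterion. This proves the corollary.

\medskip
{\bf Proof of Theorem~\ref{thm:1}:}
(a) We slide the horizontal slices of the graph of $g$. Let $\mathcal E$ be the real Banach space of even holomorphic functions $\delta$ in the strip $|\operatorname{Im}t|<2$, real on $\R$, for which
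$$
\|\delta\|:=\sup_{|\operatorname{Im}t|<2}|e^{t^2/2}\delta(t)|<\infty.
$$
Cauchy's estimate on circles of radius $1$ gives $|\delta'(t)|\le\|\delta\|e^{-t^2/2+|t|+1/2}$ for real $t$. For $\|\delta\|\le1/25$ we therefore have
\begin{equation}\label{eq:small}
|\delta(t)|\le\tfrac12e^{-|t|},\quad|\delta'(t)|\le\tfrac12e^{-|t|},\quad t\in\R.
\end{equation}
Hence $\xi(t)=(e^t+\delta(t))/e$ is an analytic bijection of $\R$ onto $(0,\infty)$ with $\xi'>0$, and
$$
u(\xi(t))=Me^{-t^2/2}
$$
defines a real-analytic unimodal function $u$. For $\delta=0$ it is $g$, by \eqref{eq:g}.

For $t>0$ the set $\{u>Me^{-t^2/2}\}$ is the interval $(\xi(-t),\xi(t))$. Since $\delta$ is even, this is the corresponding interval for $g$ translated by $\delta(t)/e$. So $u$ is a density and a rearrangement of $g$, and different $\delta$ give different $u$. Integrating $x^k$ first over the slices and then over their heights, we get for $k\in\Z$
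$$
m_k[u]-m_k[g]=Me^{-k-1}\bigl(L_k(\delta)+N_k(\delta)\bigr),
$$
where
\begin{align*}
L_k(\delta)&=\int_{-\infty}^\infty te^{-t^2/2}e^{kt}\delta(t)\,dt,\\
N_k(\delta)&=\int_{-\infty}^\infty te^{-t^2/2}\int_0^{\delta(t)}\bigl[(e^t+y)^k-e^{kt}\bigr]\,dy\,dt.
\end{align*}
We must solve $L_k(\delta)+N_k(\delta)=0$ for all $k\in\Lambda$.

For $|y|\le e^t/2$ the mean value theorem gives
$$
|(e^t+y)^k-e^{kt}|\le|k|2^{|k|+1}e^{(k-1)t}|y|.
$$
If $\|\delta_1\|,\|\delta_2\|\le\varepsilon\le1/25$, then \eqref{eq:small} lets us use this bound, and we obtain
\begin{equation}\label{eq:lip}
|N_k(\delta_1)-N_k(\delta_2)|\le\varepsilon A_k\|\delta_1-\delta_2\|,
\end{equation}
where, for $k\ne0$,
$$
A_k=|k|2^{|k|+1}\int_{-\infty}^\infty|t|e^{(k-1)t-3t^2/2}\,dt=e^{k^2/6+O(|k|)}.
$$

To invert the linear part, consider
$$
\psi_\theta(t)=\frac{e^{\theta^2-t^2/2}}{\sqrt\pi}\,\frac{\sin(2\theta t)}t,\quad0\le\theta\le\pi.
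$$
These functions form a bounded subset of $\mathcal E$, and
$$
L_k(\psi_\theta)=\frac{e^{\theta^2}}{\sqrt\pi}\operatorname{Im}\int_{-\infty}^\infty e^{-t^2+(k+2i\theta)t}\,dt=e^{k^2/4}\sin(k\theta).
$$
In particular $L_k(\psi_\pi)=0$ for all $k\in\Z$. For $j\in\Lambda$ put
$$
\chi_j=\frac2\pi e^{-j^2/4}\int_0^\pi\psi_\theta\sin(j\theta)\,d\theta\in\mathcal E.
$$
Distinct elements of $\Lambda$ have distinct absolute values. Hence $L_j(\chi_j)=1$ and $L_k(\chi_j)=0$ for $k\in\Lambda\setminus\{j\}$. Since $\|\chi_j\|=O(e^{-j^2/4})$ and $1/6<1/4$, the sum $A=\sum_{j\in\Lambda}A_j\|\chi_j\|$ is finite.

Fix $0<\varepsilon\le1/25$ with $\varepsilon A\le1/2$, and put $r_0=\varepsilon/(2\|\psi_\pi\|)$. For $|r|\le r_0$, \eqref{eq:lip} and $N_j(0)=0$ show that
$$
\delta\mapsto r\psi_\pi-\sum_{j\in\Lambda}N_j(\delta)\chi_j
$$
is a contraction of the ball $\|\delta\|\le\varepsilon$ into itself. Let $\delta_r$ be its fixed point and $u_r$ the corresponding density. Applying $L_k$ to the fixed point equation gives $L_k(\delta_r)=-N_k(\delta_r)$ for $k\in\Lambda$, so $u_r\in\mathcal C_\Lambda$. The same equation shows that $\delta_r$ determines $r$, and uniqueness gives $\delta_0=0$.

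Finally, $(g+u_r)/2\prec g$ because $y\mapsto\min(y,s)$ is concave. For $r\ne0$ its $L^2$ norm is smaller than $\|g\|_2=\|u_r\|_2$, so it is not a rearrangement of $g$.

(b) We use the usual tangent line argument. The function $\Phi_k'$ is positive, continuous, strictly decreasing and bounded by a multiple of $s^{-1/2}$. Since $\sqrt g$ is integrable, $H_{\Phi_k}$ is an entropy which is finite at $g$. By \eqref{eq:g},
$$
\Phi_k'(g(x))=\tfrac12\bigl((ex)^k+(ex)^{-k}\bigr).
$$
For $u\in\mathcal C_\Lambda$ the last term in
$$
\Phi_k(u)\le\Phi_k(g)+\Phi_k'(g)(u-g)
$$
therefore has integral zero. The inequality is strict wherever $u\ne g$. $\square$

\medskip
{\bf Proof of Theorem~\ref{thm:2}:}
The function $S=C_u-C_g$ vanishes on $[M,\infty)$. Put
$$
I_p=\int_0^M(s/M)^ps^{-2}S(s)\,ds,
$$
so that $I_p$ increases to $I_0\in(0,\infty]$ as $p$ decreases to $0$. The substitution $x=e^{t-1}$ and Lemma~\ref{lem:1}(a) give, respectively,
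$$
\int g^p=M^pe^{-1}\sqrt{2\pi/p}\;e^{1/(2p)},\qquad\int u^p-\int g^p=p(1-p)M^pI_p.
$$
Hence
$$
H_p[u]-H_p[g]=\frac1{1-p}\log\Bigl(1+(1-p)\frac{eI_p}{\sqrt{2\pi}}\,p^{3/2}e^{-1/(2p)}\Bigr).
$$
Both \eqref{eq:size} and the limit follow with $c(u)=eI_0/\sqrt{2\pi}$, once we show that this number is less than $7$.

For $t>0$ put $s=Me^{-t^2/2}$ and $x=(e^t-e^{-t})/e$. Then $g^*(x)=s$ and $dt/dx\le e^{1-t}$. Lemma~\ref{lem:1}(b) gives
$$
I_0=\frac1M\int_0^\infty te^{t^2/2}S(s)\,dt\le\frac eM\int_0^\infty te^{t^2/2-t}w_u(x)\,dx.
$$
For $k=\lceil t\rceil$ we have $kt-k^2/2\ge(t^2-1)/2$, and Bernoulli's inequality gives
$$
(ex)^{k-1}\ge e^{(k-1)t}(1-te^{-2t})\ge\tfrac12e^{(k-1)t}.
$$
As $2\sqrt e<4$, this single term shows that
$$
te^{t^2/2-t}\le4\sum_{k=1}^\infty e^{-k^2/2}k(ex)^{k-1}.
$$
By the second part of Lemma~\ref{lem:1}(b),
$$
I_0\le\frac4M\sum_{k=1}^\infty e^{k-k^2/2}\bigl(m_k[g]-m_k[g^*]\bigr).
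$$

In passing from $g$ to $g^*$, the slice $(e^{-t-1},e^{t-1})$ moves to the left by $e^{-t-1}$. This lowers the integral of the $k$th power over the slice by at most $e^{-t-1}e^{k(t-1)}$. Therefore
$$
m_k[g]-m_k[g^*]\le Me^{-k-1}\int_0^\infty te^{(k-1)t-t^2/2}\,dt\le M\sqrt{2\pi}\,k\,e^{-k-1+(k-1)^2/2}.
$$
Altogether $c(u)\le4\sqrt e\sum_{k\ge1}ke^{-k}=4e^{3/2}/(e-1)^2<7$.

For the last assertion take $u(x)=g(x)h(\log x)$, where
$$
h(t)=1+r(e^{-2\pi^2}-\cos2\pi t)
$$
and $r>0$ is small. The mean of $\cos2\pi t$ under a normal law with integer mean and variance $1$ is $e^{-2\pi^2}$, so $u$ is a density with the moments of $g$. The quotient $\int u^p/\int g^p$ is the mean of $h^p$ under the normal law with mean and variance $1/p$. Modulo $1$ this law tends to the uniform one as $p\to0$. Hence $(H_p[u]-H_p[g])/p$ tends to
$$
\int_0^1\log h(t)\,dt=re^{-2\pi^2}+O(r^2),
$$
which is positive for small $r$. $\square$

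\medskip
{\bf Proof of Theorem~\ref{thm:3}:}
For $u\in K_f$, Lemma~\ref{lem:1}(b) shows that $w_u$ is non-negative and has the moments of $w=w_f$. If (i) fails, then $w_u=w$ and so $u=f$. Thus $K_f=\{f\}$, and (ii) and (iii) fail.

From now on assume (i). Since $f(x)\to0$ as $x\to\infty$, we can enlarge $R$ so that $f(R)<\|f\|_\infty\le\infty$. A measure of compact support is determinate. By \eqref{eq:gamma} and monotonicity we therefore have $\gamma(f(x))>0$ for all $x\ge R$. It follows that $f>0$ on $[R,\infty)$ and that $\gamma(s)>0$ for all $s>0$. Consequently,
\begin{equation}\label{eq:levels}
|\{f<s\}\cap(0,R)|>0,\quad|\{f>s\}\cap(0,R)|>0\quad\text{for }0<s<\|f\|_\infty.
\end{equation}

With $d_k$ from Lemma~\ref{lem:2}, let $\mathcal B$ be the Banach space of real sequences $b=(b_k)_{k\ge1}$ with $\|b\|=\sum d_k|b_k|<\infty$. For a density $u$ with finite moments put $\beta(u)=(m_k[u]-m_k[f])_{k\ge1}$. By \eqref{eq:growth}, $\beta(u)\in\mathcal B$ whenever $u=f$ outside a bounded set. The set
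$$
D=\{\beta(u):u\prec f\}\cap\mathcal B
$$
is convex. The main point is that $0$ lies in its interior.

\smallskip
\emph{Step 1: $D$ has an interior point.}
Let $\bar f=R^{-1}\int_0^Rf$, and let $f_0$ be equal to $\bar f$ on $(0,R]$ and to $f$ on $(R,\infty)$. By \eqref{eq:levels} we have $0<\bar f<\|f\|_\infty$. Moreover
$$
C_{f_0}(s)-C_f(s)=\min\Bigl\{\gamma(s),\int_0^R(f-s)_+\Bigr\},
$$
which is continuous, and positive for $0<s<\|f\|_\infty$.

Put $s_0=\bar f/2$ and fix $s_1$ with $\max(\bar f,f(R))<s_1<\|f\|_\infty$. Choose $\varepsilon>0$ smaller than each of
$$
1,\quad1/R,\quad s_0,\quad s_1-\max(\bar f,f(R)),\quad\min_{[s_0,s_1]}(C_{f_0}-C_f).
$$
For $\|b\|\le1$ define
$$
u=f_0+\varepsilon(v_b-v).
$$
We claim that $u$ is a density and $u\prec f$. Then $D$ contains the ball of radius $\varepsilon$ about $\beta(f_0)$.

Clearly $\int u=1$. Since $v(x)\le(1+x)^{-2}$, we have $u\ge s_0$ on $(0,R]$. For $x>R$ put $\lambda=\varepsilon(1+x)^{-2}$. By \eqref{eq:gamma} and the definition of $v$ we have $\varepsilon v(x)\le\lambda\gamma(f(x))$. The function $\gamma$ is $R$-Lipschitz and $\lambda R\le1$, so $y\mapsto y-\lambda\gamma(y)$ is non-decreasing, and it vanishes at $0$. Hence $u(x)\ge f(x)-\lambda\gamma(f(x))\ge0$, and
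\begin{equation}\label{eq:loss}
\min(u(x),s)\ge\min(f(x),s)-\varepsilon(1+x)^{-2}\gamma(s),\quad x>R,\ s\ge0.
\end{equation}

We now compare $C_u(s)$ and $C_f(s)$ in three ranges.
\begin{itemize}
\item For $s\le s_0$, the interval $(0,R]$ contributes exactly $\gamma(s)$ to $C_u(s)-C_f(s)$. By \eqref{eq:loss} the rest contributes at least $-\varepsilon\gamma(s)$.
\item For $s_0\le s\le s_1$, we have $C_u(s)\ge C_{f_0}(s)-\varepsilon\int v\ge C_f(s)$.
\item For $s\ge s_1$, we have $u\le f_0+\varepsilon\le s$, so $C_u(s)=1$.
\end{itemize}
This proves the claim.

\smallskip
\emph{Step 2: $0$ is an interior point of $D$.}
Suppose not. By Step 1 and the Hahn--Banach theorem, some non-zero continuous functional $b\mapsto\sum F_kb_k$ on $\mathcal B$ is non-negative on $D$. Here $F_k=O(d_k)$, so $F(z)=\sum_{k\ge1}F_kz^k$ is entire. By \eqref{eq:growth}, $F(z^2)$ is of minimal exponential type.

Let $x\ne y$ be Lebesgue points of $f$. For small $h>0$, interchange the values of $f$ on $(x,x+h)$ and $(y,y+h)$ by translation. The resulting rearrangement $u$ has $\beta(u)\in D$, so
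$$
0\le\int F\,(u-f)=\int_0^h\bigl(F(x+t)-F(y+t)\bigr)\bigl(f(y+t)-f(x+t)\bigr)\,dt.
$$
Dividing by $h$ and letting $h\to0$, we see that $f(x)<f(y)$ implies $F(x)\ge F(y)$.

Now let $y>R$ be a Lebesgue point. Then $0<f(y)<\|f\|_\infty$, and \eqref{eq:levels} provides Lebesgue points $x,x'\in(0,R)$ with $f(x)<f(y)<f(x')$. Thus $F(x')\le F(y)\le F(x)$, and by continuity $F$ is bounded on $[0,\infty)$. An entire function of minimal exponential type which is bounded on $\R$ is constant, by the Phragm\'en--Lindel\"of principle. Applied to $F(z^2)$ this gives $F_k=0$ for all $k$, a contradiction.

\smallskip
\emph{Step 3: correction of the moments.}
Let $D$ contain the closed ball of radius $r_1>0$ about $0$. Suppose that $u\prec f$ and $\beta(u)\in\mathcal B$, and let $\tau>0$ satisfy $\tau r_1\ge\|\beta(u)\|$. There is $u'\prec f$ with $\beta(u')=-\beta(u)/\tau$. Then $\hat u=(u+\tau u')/(1+\tau)$ satisfies
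\begin{equation}\label{eq:corr}
\hat u\in K_f,\qquad\|\hat u-u\|_1\le2\tau,\qquad C_{\hat u}-C_f\ge\frac{C_u-C_f}{1+\tau}.
\end{equation}
Taking $u=f_0$ proves (ii).

\smallskip
\emph{Step 4: rearrangements.}
Every $u\in K_f$ satisfies
$$
\int(u-s)_+\le\int(f-s)_+,\qquad\int_X^\infty x^ku(x)\,dx\le m_{k+1}[f]/X.
$$
Hence the convex set $K_f$ is uniformly integrable, tight and norm closed in $L^1$. By the Dunford--Pettis theorem it is weakly compact. Its weak topology is metrizable because $L^1$ is separable.

Let $\phi(s)=s/(1+s)$ and $J=H_\phi$. The functional $J$ is concave and $1$-Lipschitz for the $L^1$ norm, hence weakly upper semicontinuous on $K_f$. By Baire's theorem its points of weak continuity form a dense $G_\delta$ in $K_f$. We show that these points are exactly the rearrangements of $f$ in $K_f$. Since $K_f\ne\{f\}$, this also proves (iii).

A rearrangement minimizes $J$ on $K_f$ by Lemma~\ref{lem:1}(a). By upper semicontinuity it is a point of continuity.

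Suppose instead that $u\in K_f$ and $S=C_u-C_f\ne0$. Let $U$ be a component interval of $\{S>0\}$, possibly unbounded. Then $S$ tends to $0$ at both ends of $U$. The set $\{u\in U\}$ has positive measure, for otherwise $C_u$ would be affine on $U$, and $S$ would be convex and hence non-positive there. We can therefore find a compact interval $[s',s'']\subset U$, a bounded set $E$ of positive measure and $\eta>0$ such that
$$
s'+\eta\le u\le s''-\eta\ \text{ on }E,\qquad\eta|E|\le\min_{[s',s'']}S.
$$

Repeated bisection of $E$ gives orthogonal functions $\rho_n$ with $|\rho_n|=1_E$ and $\int\rho_n=0$. By Bessel's inequality $\rho_n\to0$ weakly. Put $u_n=u+\eta\rho_n$. Then $C_{u_n}=C_u$ outside $[s',s'']$, and $|C_{u_n}-C_u|\le\eta|E|$ everywhere. Hence $u_n\prec f$. On $E$ we have
$$
\phi(u_n)=\frac{\phi(u+\eta)+\phi(u-\eta)}2+\rho_n\frac{\phi(u+\eta)-\phi(u-\eta)}2,
$$
so $\lim J[u_n]<J[u]$ by strict concavity.

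Each coordinate of $\beta(u_n)$ tends to $0$, and the $k$th is at most $\eta|E|(\sup E)^k$ in absolute value. By \eqref{eq:growth} and dominated convergence, $\|\beta(u_n)\|\to0$. Now \eqref{eq:corr} gives $\hat u_n\in K_f$ with $\|\hat u_n-u_n\|_1\to0$. Then $\hat u_n\to u$ weakly and $\lim J[\hat u_n]<J[u]$, so $u$ is not a point of continuity. $\square$

\medskip
{\bf Proof of Lemma~\ref{lem:1}:}
(a) Integrating the right derivative of $\Phi$ gives
$$
\Phi(y)=\Phi'(1+)y+\int_{(0,1]}\min(y,s)\,d\nu(s)-\int_{(1,\infty)}(y-s)_+\,d\nu(s).
$$
The second term is bounded, and the third vanishes for $y\le1$. Since $\Phi(f)$ is integrable and $\{f>1\}$ has finite measure, each term is integrable at $y=f(x)$. As $\int(u-s)_+=1-C_u(s)\le1-C_f(s)$, the third term is also integrable at $y=u(x)$. Tonelli's theorem gives the formula. The last claim holds because $S$ is continuous and, by strict concavity, $\nu$ charges every open interval.

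(b) For every density $u$ and $s\ge0$ we have
\begin{equation}\label{eq:bath}
\int_0^xu\le sx+\int_0^\infty(u-s)_+=sx+1-C_u(s),
\end{equation}
with equality when $u=f^*$ and $s=f^*(x)$. Subtracting gives $w_u(x)\ge S(f^*(x))$. We also have $w_u(x)=\int_x^\infty u-\int_x^\infty f^*$. The case $u=f$ shows that $m_k[f^*]\le m_k[f]<\infty$, and integration against $kx^{k-1}$ gives the moment formula.

(c) By \eqref{eq:bath} for $f^*$,
$$
w(x)=\min_{s\ge0}\Bigl(\int_0^x(s-f)_++\int_x^\infty(f-s)_+\Bigr),
$$
and the minimum is attained at $s=f^*(x)$. Let $x\ge R$. The choice $s=f(x)$ gives the upper bound, and the minimizing choice gives $w(x)\ge\gamma(f^*(x))$. Finally $f^*(x)\ge f(x+R+1)$, because $f\ge f(x+R+1)$ on an interval of length $x+1$. $\square$

\medskip
{\bf Proof of Lemma~\ref{lem:2}:}
We use three classical results of M.~Riesz about the moment problem on $\R$ for a measure $\omega$ with finite moments, see \cite[Chapter 2]{Akh}, \cite[Chapters 6, 7]{Sch}.
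\begin{itemize}
\item If $(1+y^2)^{-1}d\omega(y)$ is determinate, the polynomials are dense in $L^2(\omega)$.
\item If $\omega$ is indeterminate and the polynomials are dense in $L^2(\omega)$, then $\omega$ is N-extremal and hence discrete.
\item If $\omega$ is indeterminate, its orthonormal polynomials satisfy $\sum_n|p_n(z)|^2\le C_\varepsilon e^{\varepsilon|z|}$ on $\mathbb C$ for every $\varepsilon>0$.
\end{itemize}
By the first two, an absolutely continuous indeterminate measure stays indeterminate after division by $1+y^2$.

The map $y\mapsto y^2$ identifies symmetric measures on $\R$ with measures on $[0,\infty)$. Hence $|y|w(y^2)\,dy$ is indeterminate, and so is
$$
d\omega(y)=(1+y^2)^{-3}|y|w(y^2)\,dy.
$$
The image of $\omega$ is $d\mu(x)=(1+x)^{-3}w(x)\,dx$. Let $p_n$ be the orthonormal polynomials of $\omega$, and put
$$
Q(r)=\sup_{|z|^2\le r}\sum_n|p_n(z)|^2,\qquad c_k=\inf_{r>0}Q(r)r^{-k}.
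$$

Let $P(x)=\sum P_kx^k$ be a polynomial which is non-negative on $[0,\infty)$. Then $P(y^2)=A(y)^2+B(y)^2$ with real polynomials $A,B$. Expanding $A$ and $B$ in the $p_n$ and using the Cauchy--Schwarz inequality, we get
$$
|P(z^2)|\le|A(z)|^2+|B(z)|^2\le Q(|z|^2)\int P\,d\mu.
$$
Cauchy's estimates give
\begin{equation}\label{eq:coef}
|P_k|\le c_k\int P\,d\mu.
\end{equation}
The choice $P=x^k$ shows that $c_k>0$. Put $d_k=(k+1)c_{k+1}$. From $c_k\le Q(2r)(2r)^{-k}$ we get $\sum_{k\ge1}d_kr^k\le2Q(2r)/r$, which proves \eqref{eq:growth}.

If $\sum d_k|b_k|\le1$, then by \eqref{eq:coef} the linear functional
$$
P\mapsto\int P\,d\mu+\sum_{k\ge1}(k+1)b_kP_{k+1}
$$
is non-negative on the polynomials which are non-negative on $[0,\infty)$. By Stieltjes' existence theorem it is represented by a positive measure $\mu_b$ on $[0,\infty)$. This measure has the same mass and first moment as $\mu$, and the mass is at most $1/2$. Put $v_b(x)=\mu_b((x,\infty))$. Since $v(x)=\mu((x,\infty))$ and $(k+1)m_k[v_b]=\int x^{k+1}\,d\mu_b(x)$, the function $v_b$ has the required properties. $\square$

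\end{document}
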